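\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}

\title{Computability of Optimizers: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of an optimization problem can jump while the data move continuously. Lee, Boche, and Kutyniok turned this observation into a general theorem: under either of two decidability assumptions, an optimizer that jumps by $\kappa$ along a computable path has no computable approximation with uniform error below $\kappa/2$. We give a self-contained proof consisting of one triangle inequality, one search, and one reduction from the halting problem. The proof never locates the jump on the path, so it needs neither bisection nor a decidability assumption. It therefore gives the stronger conclusion, non-approximability by Banach-Mazur computable functions, in all cases.
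\end{abstract}

\section{Introduction}

A numerical solver is usually expected to return a point close to an optimizer, and not merely a point with a good objective value. Lee, Boche, and Kutyniok \cite{LBK} showed that digital hardware often cannot guarantee this. Their applications, which range from linear programming to neural networks, all rest on one general theorem. The purpose of this paper is to prove that theorem in half a page and with fewer hypotheses.

\subsection{Optimization Problems}\label{subsec:opt}

Let $Y$ be a set of parameters, $X$ a set of candidate solutions, and $F$ a real function on $X\times Y$. Each $y\in Y$ comes with a feasible set $X(y)\subset X$. We write $Opt(y)$ for the set of maximizers, or of minimizers, of $F(\cdot,y)$ on $X(y)$. An \emph{optimizer map} is a function $G:Y\to X$ with $G(y)\in Opt(y)$ for all $y$.

\subsection{Computability}

We compare $G$ with two classes of functions. A Borel-Turing computable function is evaluated by one machine from approximations of its argument. A Banach-Mazur computable function only has to preserve computability of sequences. The second class contains the first, so an impossibility result for it is the stronger statement.

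\subsection{Previous Work}

The proof in \cite[Section 6]{LBK} has two stages.\footnote{Numbering and all comments on proofs refer to the arXiv version of January 2023. We have not compared the journal version.} The first computes the time $t_0$ of the jump by bisection, with a separate algorithm for each decidability assumption, and extracts sequences approaching $t_0$ from both sides. The second encodes an undecidable set in these sequences, once for exact computation and once for approximation.

The idea of the second stage is classical. Mazur \cite{Mazur} proved that Banach-Mazur computable functions on the computable reals are continuous; see \cite[Section 2.5]{AB} for the history, \cite{Hertling} for metric spaces, and \cite{PR} for many related constructions. Error bounds obtained from two sequences of inputs with a common limit and separated solutions appear in the work of Bastounis, Hansen, and Vla\v{c}i\'c \cite{BHV}. Boche, Fono, and Kutyniok \cite{BFK} derive such bounds in the Banach-Mazur setting.

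Applying these results along the path would shorten the second stage but leave the first in place. Mazur's theorem requires $t_0$ to be computable, and the two-sequence method requires the two sequences to be given.

\subsection{Our Contributions}

We remove the first stage. The time $t_0$ may be hard or even impossible to compute. However, the \emph{parameter} $y_*$ that the path reaches at this time is computable for free, because the parameter space in \cite{LBK} consists of computable vectors. We therefore search for points of the path near $y_*$ at which the supposed approximation is far from its own value at $y_*$. There is no need to know on which side of the jump they lie.

Searching for witnesses of a discontinuity and selecting one by a halting time is the standard argument for Mazur's theorem, and we claim no novelty for it. Our contribution is to run it at $y_*$, where it proves all four assertions of \cite[Theorem 1]{LBK} at once. We give the argument in full. The only result of computability theory that it quotes is the undecidability of the halting problem.

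\subsection{Impact of our Results}

\begin{itemize}
\item \emph{Fewer hypotheses.} No decidability condition has to be checked in applications, and the conclusion always holds in the Banach-Mazur sense.
\item \emph{A gap is closed.} Under its assumption (vi), the proof in \cite{LBK} bisects with the help of a machine for $G$. It reuses the resulting sequences when only an approximation of $G$ is assumed computable, although no machine for $G$ is then available. Our proof has no such step.
\end{itemize}

\subsection{Outline}

Section \ref{sec:comp} fixes the definitions and Section \ref{sec:main} states the main theorem. Section \ref{sec:app} gives two examples that mark its limits, and Section \ref{sec:future} mentions a possible extension. The main theorem is proved in Section \ref{sec:proof}, independently of the examples, which are verified in Section \ref{sec:proofapp}.

\section{Introduction to Computability}\label{sec:comp}

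The notions below are standard \cite{PR,LBK}. Throughout, $|\cdot|$ is the maximum norm.

\subsection{Computable Numbers}

\begin{definition}
A sequence $(x_j)_{j\in\N}$ in $\R^d$ is \textbf{computable} if a Turing machine, on input $(j,l)$, outputs some $r_{j,l}\in\Q^d$ with $|r_{j,l}-x_j|\le 2^{-l}$. A vector $x$ is \textbf{computable} if a Turing machine, on input $l$, outputs some $r_l\in\Q^d$ with $|r_l-x|\le2^{-l}$. Then $(r_l)$ is a \textbf{representation} of $x$. The set of computable vectors is denoted by $\R_c^d$.
\end{definition}

\subsection{Computable Functions}

\begin{definition}
Let $S\subset\R_c^m$. A function $f:S\to\R_c^n$ is \textbf{Borel-Turing computable} if one Turing machine converts every representation of every $x\in S$ into a representation of $f(x)$. It is \textbf{Banach-Mazur computable} if $(f(x_j))$ is a computable sequence whenever $(x_j)$ is a computable sequence in $S$.
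\end{definition}

The first property implies the second, by running the machine on each term. Compositions of Banach-Mazur computable functions are Banach-Mazur computable. So is $x\mapsto|x-c|$ for any computable vector $c$, as one sees by subtracting rational approximations.

\begin{definition}
Let $Y\subset\R_c^m$ and $[-1,1]\cap\R_c\subset T\subset[-1,1]$. A continuous map $\gamma:T\to\R^m$ is a \textbf{computable path in $Y$} if its restriction to $[-1,1]\cap\R_c$ takes values in $Y$ and is Borel-Turing computable.
\end{definition}

In \cite{LBK} such a path is written $\gamma:[-1,1]\to Y$. Since $Y$ is countable, a non-constant continuous path makes sense only if either the domain or the conditions on the values are restricted to computable times. Our definition covers both readings.

\subsection{Decidable Sets}

\begin{definition}
A set $A\subset\N$ is \textbf{decidable} if a Turing machine computes its indicator function, and \textbf{semi-decidable} if a Turing machine halts exactly on the inputs in $A$. For $A\subset B\subset\R_c^d$, we call $A$ \textbf{decidable in $B$} if a Turing machine, given a representation of any $x\in B$, determines whether $x\in A$.
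\end{definition}

The halting problem provides a semi-decidable set that is not decidable \cite{Turing}. For a computable real sequence $(x_j)$, the strict inequalities $x_j>r$ and $x_j<r$ are semi-decidable in $(j,r)\in\N\times\Q$. Indeed, $x_j>r$ holds exactly when $r_{j,l}-2^{-l}>r$ for some $l$, and the other case is symmetric.

\section{Main Results}\label{sec:main}

As in \cite[Section 3]{LBK}, let $Y\subset\R_c^m$ and $X\subset\R_c^n$. Fix any norm $\|\cdot\|$ on $\R^n$ and write $\|G-G^*\|_\infty=\sup_{y\in Y}\|G(y)-G^*(y)\|$.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $G:Y\to X$ be any function, for instance an optimizer map. Let $Y_1,Y_2\subset Y$, let $\gamma$ be a computable path in $Y$, and let $t_0\in(-1,1)$ be a point of its domain. Assume that
\begin{enumerate}
\item[(a)] $\kappa:=\inf_{y_1\in Y_1,\,y_2\in Y_2}\|G(y_1)-G(y_2)\|>0$,
\item[(b)] $y_*:=\gamma(t_0)\in Y$,
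\item[(c)] $\gamma(s)\in Y_1$ and $\gamma(t)\in Y_2$ for all rationals $s,t$ with $-1\le s<t_0<t\le1$.
\end{enumerate}
Then no function $G^*:Y\to\R_c^n$ with $\|G-G^*\|_\infty\le\alpha<\kappa/2$ is Banach-Mazur computable. In particular, no such $G^*$ is Borel-Turing computable, and $G$ itself is computable in neither sense.
\end{theorem}

This contains \cite[Theorem 1]{LBK}. That theorem takes $y_*\in Y$, and its conditions (iii), (iv), (v) give (a), (b), (c). It further assumes
\begin{enumerate}
\item[(i)] $Y_1\cap Y_2=\varnothing$ and $G(Y_1)\cap G(Y_2)=\varnothing$,
\item[(ii)] $Y_1$ and $Y_2$ are at distance zero,
\end{enumerate}
together with one of
\begin{enumerate}
\item[(vi)] $G(Y_1)$ is decidable in $G(Y_1)\cup G(Y_2)$,
\item[(vii)] $Y_1$ is decidable in $Y_1\cup Y_2$.
\end{enumerate}
It concludes that $G$ is neither computable nor approximable within $\alpha<\kappa/2$, in the Borel-Turing sense under (vi) and in the Banach-Mazur sense under (vii). Theorem \ref{thm:main} gives all of these conclusions without (i), (ii), (vi), or (vii). None of $t_0$, $\kappa$, $\alpha$, $\|\cdot\|$ has to be computable.

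\section{Applications}\label{sec:app}

Theorem \ref{thm:main} can be used wherever \cite[Theorem 1]{LBK} applies. We add two examples that explain the form of its proof.

\subsection{Linear Program}

Consider maximizing $xy$ over $x\in X=[0,1]\cap\R_c$, with parameter $y\in Y=[0,\infty)\cap\R_c$. Let $Y_1=Y\setminus\{0\}$ and $Y_2=\{0\}$. Let $G$ be the optimizer map that equals $1$ on $Y_1$ and $0$ on $Y_2$, so that $\kappa=1$.

\begin{theorem}[Linear Program]\label{thm:lp}
For these data, some computable path satisfies (a)--(c) with a non-computable $t_0$. Conditions (i), (ii), (vi) hold and (vii) fails. The least value of $\|G-G^*\|_\infty$ over Banach-Mazur computable $G^*$ is $1/2$.
\end{theorem}

Thus the constant $\kappa/2$ is sharp. Moreover, conditions (i)--(vi) do not force the time of the jump to be computable.

\subsection{A Jump at a Non-Computable Parameter}

Our proof relies on $y_*$ being computable, which holds because $y_*\in Y\subset\R_c^m$. Where the bisection of \cite{LBK} works, this would be automatic anyway. Indeed, under (vii), or under (vi) with $G$ Borel-Turing computable, either $t_0$ is rational or one can decide which rationals lie below it. Hence $t_0$ and $\gamma(t_0)$ are computable. In the remaining case, approximation under (vi), no proof can do without the computability of $y_*$.

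\begin{theorem}[Non-Computable Parameter]\label{thm:nec}
Let $Y=[-1,1]\cap\R_c$, let $\gamma(t)=t$ on $[-1,1]$, and equip $X=\R_c^3$ with the $\ell^1$-norm. For every $\alpha>0$ there are an optimizer map $G$, sets $Y_1,Y_2$, and a non-computable $t_0\in(-1,1)$ such that (a), (c), (i), (ii), (vi) hold with $\kappa\ge1$, and yet $\|G-G^*\|_\infty\le\alpha$ for a Borel-Turing computable $G^*$.
\end{theorem}

\section{Future Work}\label{sec:future}

The Wasserstein application in \cite{LBK} involves function spaces, which lie outside the finite-dimensional statement of its main theorem and of ours. The proof below works only with distances to two fixed points. This suggests treating such problems in the metric setting of \cite{Hertling}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Suppose that $G^*$ is Banach-Mazur computable and $\|G-G^*\|_\infty\le\alpha<\kappa/2$. The vectors $y_*\in Y\subset\R_c^m$ and $G^*(y_*)\in\R_c^n$ are computable. Hence $y\mapsto|y-y_*|$ and
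\[
D(y):=|G^*(y)-G^*(y_*)|
\]
are Banach-Mazur computable on $Y$. Choose $C>0$ with $\|\cdot\|\le C|\cdot|$, and a rational $\varepsilon>0$ with $2\alpha+2C\varepsilon<\kappa$.

\smallskip
\emph{The inequality.} For rationals $s<t_0<t$ in $[-1,1]$, conditions (a) and (c) and the triangle inequality give
\[
\kappa\le\|G(\gamma(s))-G(\gamma(t))\|\le2\alpha+C\,D(\gamma(s))+C\,D(\gamma(t)).
\]
So $D(\gamma(s))>\varepsilon$ or $D(\gamma(t))>\varepsilon$. Since $\gamma$ is continuous and $s,t$ can be taken arbitrarily close to $t_0$, for every $k\in\N$ there is a rational $q\in[-1,1]$ with
\begin{equation}\label{eq:search}
|\gamma(q)-y_*|<2^{-k}\qquad\text{and}\qquad D(\gamma(q))>\varepsilon.
\end{equation}

\smallskip
\emph{The search.} As $q$ runs through a computable enumeration of $\Q\cap[-1,1]$, the two left-hand sides in \eqref{eq:search} form computable sequences. Thus \eqref{eq:search} is semi-decidable in $(q,k)$. Given $k$, test all $q$ in parallel and let $q_k$ be the first to succeed. Then $u_k:=\gamma(q_k)$ is a computable sequence in $Y$.

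\smallskip
\emph{The reduction.} Let $M$ be a Turing machine whose halting set $A\subset\N$ is undecidable. Define $z_j\in Y$ by
\[
z_j:=\begin{cases}
u_k,&\text{if $M$ halts on input $j$ after exactly $k$ steps},\\
y_*,&\text{if $M$ does not halt on input $j$}.
\end{cases}
\]
This sequence is computable. To approximate $z_j$ within $2^{-l}$, run $M$ on $j$ for $l$ steps. If it halts after $k\le l$ steps, approximate $u_k$ within $2^{-l}$. Otherwise $|z_j-y_*|<2^{-l-1}$ by \eqref{eq:search}, so approximate $y_*$ within $2^{-l-1}$.

Therefore $(D(z_j))$ is computable. But $D(z_j)>\varepsilon$ for $j\in A$, while $D(z_j)=0$ for $j\notin A$. Computing $D(z_j)$ with error less than $\varepsilon/2$ decides $A$, a contradiction.

The last sentence of the theorem follows because Borel-Turing computability implies Banach-Mazur computability and $G^*=G$ is allowed.
\end{proof}

\section{Proofs of Applications}\label{sec:proofapp}

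\subsection{Linear Program}

\begin{proof}[Proof of Theorem \ref{thm:lp}]
By Specker \cite{Specker}, a Turing machine can list an increasing sequence of rationals $r_k\in(0,1)$ whose limit $t_0\in(0,1)$ is not computable. For $t\in[-1,1]$ put
\[
\gamma(t):=\sum_{k\ge1}2^{-k}\max(0,r_k-t).
\]
The $k$th term is at most $2^{1-k}$, so $\gamma$ is a computable path in $Y$. It is positive for $t<t_0$ and zero for $t\ge t_0$. Hence (a)--(c) hold with $y_*=0$. Theorem \ref{thm:main} excludes every error below $1/2$, and the constant function $1/2$ attains this error.

Conditions (i) and (ii) are immediate, and (vi) holds because $G(Y_1)=\{1\}$ and $G(Y_2)=\{0\}$. A machine for (vii) would compute $G$, which Theorem \ref{thm:main} forbids.
\end{proof}

\subsection{A Jump at a Non-Computable Parameter}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
We use a singular covering \cite{KL,ZT}: a Turing machine can list rationals $c_k$ and $\rho_k>0$ such that $\bigcup_{k\ge1}(c_k-\rho_k,c_k+\rho_k)$ contains $\R_c$ and has Lebesgue measure less than $1$. Pick $t_0\in(-1,1)$ outside this union, so $t_0$ is not computable. Following a standard construction, put
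\[
g(t):=\sum_{k\ge1}2^{-k}\max(0,\rho_k-|t-c_k|).
\]
This function is $1$-Lipschitz and vanishes at $t_0$. On $Y$ it is positive and Borel-Turing computable. Consequently
\[
G^*(t):=\bigl(1/g(t),\;t/g(t),\;0\bigr)
\]
is Borel-Turing computable on $Y$.

Let $Y_1=Y\cap[-1,t_0)$ and $Y_2=Y\cap(t_0,1]$, and fix a rational $\delta\in(0,\alpha]$. Define $G:=G^*$ on $Y_1$ and $G:=G^*+(0,0,\delta)$ on $Y_2$. This is an optimizer map for $F=0$ and $X(y)=\{G(y)\}$, and $\|G-G^*\|_\infty\le\alpha$. Conditions (c) and (ii) are clear, and the third coordinate of $G$ gives (i) and (vi).

For (a), let $s\in Y_1$ and $t\in Y_2$, and write $G(t)-G(s)=(v,w,\delta)$. Since $|s|\le1$ and $0<g(t)\le t-t_0<t-s$,
\[
\|G(t)-G(s)\|_1\ge|v|+|w|\ge w-sv=\frac{t-s}{g(t)}>1.
\]
Hence $\kappa\ge1$.
\end{proof}

\end{document}
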